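# Noisy Samples Suffice for Bayes-Optimal Denoising Under Unknown Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning a denoiser without clean data usually require a known noise covariance or a fixed dimension. We study the blind problem in high dimension. We observe $X=S+N$ in $\mathbb R^d$, where the signal $S$ has an unknown law and $N$ is Gaussian with an arbitrary unknown covariance $\Sigma$. We assume only that the law of $S$ splits into pieces of mass at least $e^{-L}$ and radius at most $\sqrt L$ in noise units. This allows continuous signals, such as distributions on manifolds. We give an algorithm that comes within $\varepsilon$ of the Bayes risk, summed over all coordinates, in time $d^{O(L^2/\varepsilon)}$ times a factor independent of $d$. Its main step estimates $\Sigma$ within a factor $1+\gamma$, with exponent $O(L/\gamma)$. Neither bound depends on the condition number of $\Sigma$ or the diameter of the signal. We prove statistical query lower bounds that match both exponents up to constants. When $\Sigma$ is given, the exponent for denoising drops to $O(L+\log(1/\varepsilon))$.

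## 1 Introduction

In many applications clean data cannot be collected, so a denoiser has to be learned from noisy samples. For Gaussian noise, Tweedie's formula [9] says that the optimal denoiser is $x+\Sigma\nabla\log p(x)$, where $p$ is the density of the noisy data. The score $\nabla\log p$ is a property of the observed distribution. To find $\Sigma$, however, the learner must decide how much of the observed variation is noise.

For bounded signals, $\Sigma$ is identifiable, and convergence rates are known in fixed dimension [2, 16]. In high dimension, the efficient algorithms we know of obtain $\Sigma$ by clustering a finite, well-separated mixture [1, 4]. A continuous signal has no such clusters. This leaves a basic question open: can the Bayes denoiser for a nonparametric signal be learned in time polynomial in the dimension when nothing is known about the noise covariance?

We answer this question for the signals studied by Gatmiry, Kelner and Lee [11], whose support is covered by balls of non-negligible mass. Our main result (Theorem 3.1) is a blind denoiser that runs in polynomial time for every fixed accuracy and signal complexity. It rests on an estimator of $\Sigma$ in relative spectral norm (Theorem 3.2). Statistical query lower bounds match the degrees of both polynomials up to constant factors (Theorem 3.3).

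The results also locate the difficulty. The score can be learned blindly with an exponent logarithmic in $1/\varepsilon$ (Theorem 3.4). Blind denoising needs an exponent linear in $1/\varepsilon$, at least for statistical query algorithms. The extra cost comes entirely from the matrix that multiplies the score.

### 1.1 Related Work

**Self-supervised denoising.** Empirical Bayes methods [17] and Noise2Score [13] apply Tweedie's formula and need the noise parameters to be optimal. Noise2Noise [15] uses two noisy copies of each signal. Noise2Self [3] uses independence of the noise across known groups of coordinates, and UNSURE [19] handles an unknown noise level by constraining the denoiser. The last two do not reach the Bayes risk in general.

**Deconvolution with unknown noise.** Matias [16] studies an unknown noise variance in one dimension. The idea of reading the variance from the growth of a transform of the data appears there. Bariletto et al. [2] give multivariate identifiability and rates. Gassiat, Le Corff and Lehéricy [10] allow noise of unknown shape with independent blocks, and leave efficient computation open.

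**High-dimensional mixtures.** For identity covariance, [11] learns to sample from our class with an exponent of order $\log^7(1/\varepsilon)$ at constant radius, where $1/\varepsilon$ must exceed $d$, the diameter and the inverse ball mass. That paper asks for a better exponent. Finite mixtures with identity covariance can be learned in polynomial time [20]. Chen and Kalavasis [5] estimate the density of finite mixtures with unknown covariances, with an exponent polynomial in the condition number or in the inverse minimum weight. Our score estimator follows [5, 11] in using Hermite expansions around crude reference Gaussians, and it uses score matching [12].

The closest work on an unknown shared covariance is that of Buhai and Steurer [4]. They show that a lower bound on the weights makes moments of logarithmic order informative, and they exploit this with the sum-of-squares method. They cluster separated mixtures whose means are colinear or lie in a small ball. Anderson et al. [1] allow general, widely separated means, at a cost triply exponential in the inverse minimum weight.

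**Lower bounds.** We use the moment-matching method of Diakonikolas, Kane and Stewart [8], with a hidden subspace as in [7].

## 2 Setup

**Model.** We observe independent copies of
$$X=S+N,\qquad N\sim\mathcal N(0,\Sigma),\qquad \Sigma\succ0,$$
where $S$ and $N$ are independent. We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|x\|_\Sigma=|\Sigma^{-1/2}x|$.

**Objective.** The Bayes denoiser is $D^\star(x)=\mathbb E[S\mid X=x]=x+\Sigma\nabla\log p(x)$. The regret of a denoiser $D$ is
$$\mathrm{Reg}(D)=\mathbb E\|D(X)-S\|_\Sigma^2-\mathbb E\|D^\star(X)-S\|_\Sigma^2=\mathbb E\|D(X)-D^\star(X)\|_\Sigma^2 .$$
It is invariant under linear changes of coordinates and is not normalized by the dimension. For comparison, the identity map has risk $d$.

**Computation.** We count operations on real numbers. Our convex programs have bounded variables and are solved to exponentially small error by the ellipsoid method. The slack in our inequalities absorbs this error.

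A procedure has *cost* $T$ if, for every $\beta>0$, it succeeds with probability $1-\beta$ using $T\cdot\mathrm{poly}(1/\beta)$ samples and operations. Each call uses fresh samples. Constants in $O(\cdot)$ are absolute unless stated otherwise, and in cost bounds we read $d$ as at least $2$.

## 3 Overview of Main Results

We first explain why an assumption on the signal is needed and why a natural estimator fails.

### 3.1 Failure cases of blind denoising

**Example 3.1 (The signal looks like noise).** Let $S\sim\mathcal N(0,aI)$ and $\Sigma=(1-a)I$. The law of $X$ does not depend on $a$, but $D^\star(x)=ax$. Some property must therefore distinguish the tails of the signal from Gaussian tails.

**Example 3.2 (Residuals are biased).** Let $S=\pm e_1$ with equal probability, and let $\Sigma=I$. Suppose we are given both signal values and subtract the nearer one from each sample. The residual has variance about $0.67$ along $e_1$. More samples do not remove this bias, and a continuous signal has overlap of this kind everywhere.

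### 3.2 Signals made of heavy pieces

**Assumption 3.1 (Regular signal).** For a known integer $L\ge1$, the law of $S$ is $\sum_{i=1}^k w_i\nu_i$, where $w_i\ge e^{-L}$ and each probability measure $\nu_i$ is supported in a ball $\{s:\|s-\mu_i\|_\Sigma\le\sqrt L\}$.

The pieces $\nu_i$ are unknown and otherwise arbitrary. They may overlap or lie arbitrarily far apart. The assumption is preserved by surjective linear maps.

Suppose, as in [11], that the ball of radius $R$ around each point of the support has mass at least $\alpha$. The Voronoi cells of a maximal $2R$-separated subset show that the assumption holds with $L=O(1+R^2+\log(1/\alpha))$. For instance, an $m$-dimensional manifold whose unit balls have mass at least $\Delta^{-m}$, with $\Delta\ge2$, has $L=O(m\log\Delta)$.

**Theorem 3.1 (Main result).** Under Assumption 3.1, for every $\varepsilon\in(0,1)$ we can compute a denoiser with regret at most $\varepsilon$ at cost
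$$\min\Big\{d^{O(L^2/\varepsilon)}\,e^{\mathrm{poly}(L/\varepsilon)},\ \ d^{O(L^3/\varepsilon^2)}\Big\}.$$
The denoiser can be evaluated in time $d^{O(L+\log(1/\varepsilon))}$.

**Theorem 3.2 (Noise covariance).** Under Assumption 3.1, for every $\gamma\in(0,1)$ we can compute $M$ with $\Sigma\preceq M\preceq(1+\gamma)\Sigma$ at cost
$$\min\Big\{d^{O(L/\gamma)}\,e^{\mathrm{poly}(L/\gamma)},\ \ d^{O(L/\gamma^2)}\Big\}.$$

A statistical query (SQ) algorithm chooses functions $\phi:\mathbb R^d\to[-1,1]$ and receives $\mathbb E\phi(X)$ up to an adversarial error $\tau$. The next theorem matches the first exponent in each of the two bounds.

**Theorem 3.3 (Lower bounds).** Fix $L\ge1$, $\gamma\le1/40$ and $\varepsilon\le10^{-4}$, and let $d\to\infty$. Consider an SQ algorithm that makes $q$ queries and succeeds with probability $2/3$ under Assumption 3.1.

1. If it outputs $M$ with $\Sigma\preceq M\preceq(1+\gamma)\Sigma$, then $q/\tau^2=\Omega_{L,\gamma}(d^{L/(20\gamma)})$.
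2. If it outputs a denoiser with regret at most $\varepsilon$, then $q/\tau^2=\Omega_{L,\varepsilon}(d^{L^2/(3200\varepsilon)})$.

**An easier case: known covariance.** The score is much cheaper to learn than the denoiser.

**Theorem 3.4.** Under Assumption 3.1, and without knowing $\Sigma$, we can compute $\hat s$ with
$$\mathbb E|\Sigma^{1/2}(\hat s(X)-\nabla\log p(X))|^2\le\varepsilon$$
at cost $d^{O(L+\log(1/\varepsilon))}$. If $\Sigma$ is given, then $x+\Sigma\hat s(x)$ has regret at most $\varepsilon$.

## 4 Overview of Analysis

Suppose first that $\Sigma\preceq I$. For a unit vector $z$, a point $c$ and a scale $\rho$, the exponential loss factorizes:
$$\mathbb E\,e^{\rho\langle z,X-c\rangle}=e^{\rho^2z^\top\Sigma z/2}\cdot\mathbb E\,e^{\rho\langle z,S-c\rangle}.$$
Place $c$ near the extreme point of the signal in direction $z$. No signal lies far beyond $c$, and mass $e^{-L}$ lies close to it. For $\rho\ge\sqrt L$, the last factor is therefore $e^{\pm O(\rho\sqrt L)}$. The noise contributes quadratically in $\rho$ and the signal only linearly, so $\rho\approx\sqrt L/\gamma$ reveals $z^\top\Sigma z$ to accuracy $\gamma$.

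This tests a guess $V$ in a single direction. To search over directions, we use a semidefinite relaxation. Any solution yields a matrix correlated with $\Sigma-V$, and a step along it improves the guess.

**Case of a single ball.** If $V$ is already within $O(\gamma)$ of $\Sigma$, dividing by $e^{\rho^2z^\top Vz/2}$ removes most of the growth of the loss. Polynomials of degree $O(\gamma\rho^2)=O(L/\gamma)$ then suffice (Appendix A).

**General case.** Distant pieces prevent polynomial approximation. We find a short list of crude centers and restrict the loss to a window around each one. This gives the exponent $O(L/\gamma^2)$, and repeated whitening removes the assumption $\Sigma\preceq I$.

To reach $O(L/\gamma)$, we note that orthogonally to the centers the signal lies in a single ball. The more expensive relaxation is then needed only in a subspace whose dimension does not depend on $d$ (Appendix B).

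**From covariance to denoising.** The regret depends on the squared Frobenius error in $\Sigma$. The residual covariance of Example 3.2 is biased, but its bias has nuclear norm $O(L)$. Combining it with a spectral estimate gives squared Frobenius error $O(\gamma L)$, so we take $\gamma\approx\varepsilon/L$ (Appendix C).

## 5 Conclusion

For regular signals, the noise covariance and the Bayes denoiser can be learned from noisy samples in time polynomial in the dimension. The exponents are of order $L/\gamma$ and $L^2/\varepsilon$. The matching lower bounds hold in the SQ model and are not unconditional. We have not optimized the factors independent of $d$, and the semidefinite programs are too large to be practical. Noise whose covariance depends on the signal is a natural next case.

## References

[1] P. Anderson, M. Bafna, R.-D. Buhai, P. Kothari, D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

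[2] N. Bariletto, D. Le, A. Rinaldo, N. Ho. Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

[3] J. Batson, L. Royer. Noise2Self: Blind denoising by self-supervision. ICML 2019.

[4] R.-D. Buhai, D. Steurer. Beyond parallel pancakes: Quasi-polynomial time guarantees for non-spherical Gaussian mixtures. COLT 2023.

[5] S. Chen, A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.

[6] I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, T. Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. NeurIPS 2022.

[7] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.

[8] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

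[9] B. Efron. Tweedie's formula and selection bias. JASA, 2011.

[10] E. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. Annals of Statistics, 2022.

[11] K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

[12] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. JMLR, 2005.

[13] K. Kim, J. C. Ye. Noise2Score: Tweedie's approach to self-supervised image denoising without clean images. NeurIPS 2021.

[14] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.

[15] J. Lehtinen et al. Noise2Noise: Learning image restoration without clean data. ICML 2018.

[16] C. Matias. Semiparametric deconvolution with unknown noise variance. ESAIM: Probability and Statistics, 2002.

[17] S. Saha, A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. Annals of Statistics, 2020.

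[18] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS 2018.

[19] J. Tachella, M. Davies, L. Jacques. UNSURE: Self-supervised learning with unknown noise level and Stein's unbiased risk estimate. ICLR 2025.

[20] Do Ngoc Tuan, Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

## A Warmup: Proofs for a Single Ball

### A.1 Power series under pseudo-expectations

We use the standard notion of a pseudo-expectation (see [14]) and extend it to power series.

For polynomials in $z\in\mathbb R^d$, write $f\preceq g$ if $g-f$ is a sum of squares. For a form $f$ of degree $j$, let $\|f\|_{\rm sos}$ be the least $B\ge0$ with $f^2\preceq B^2|z|^{2j}$. This is a norm, because $(f+g)^2\preceq(1+\lambda)f^2+(1+1/\lambda)g^2$ for every $\lambda>0$. It is submultiplicative, and by Lagrange's identity it is at most the Frobenius norm of any coefficient tensor. Also $\|z^\top Az\|_{\rm sos}\le\|A\|$, since both $\|A\||z|^2\pm z^\top Az$ are sums of squares.

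For a power series $f$ with homogeneous parts $f_j$, let $f^{\le t}=\sum_{j\le t}f_j$ and
$$[\![f]\!]=\sum_j2^j\|f_j\|_{\rm sos}.$$
Series of finite norm form a Banach algebra, so $[\![e^f]\!]\le e^{[\![f]\!]}$.

Fix an even integer $t\ge2$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $6t$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}q^2\ge0$ and $\tilde{\mathbb E}[(1-|z|^2)q^2]\ge0$ whenever the degrees allow. For a series $f$, set $\tilde{\mathbb E}f=\tilde{\mathbb E}f^{\le3t}$.

Cauchy–Schwarz gives $|\tilde{\mathbb E}f_j|\le\|f_j\|_{\rm sos}$. Hence $|\tilde{\mathbb E}f|\le[\![f]\!]$, and
$$|\tilde{\mathbb E}f|\le2^{-t}[\![f]\!]\quad\text{if }f^{\le t}=0.\tag{A.1}$$
We say that $\tilde{\mathbb E}$ *satisfies* $g$ if $\tilde{\mathbb E}[q^2g^{\le t}]\ge0$ for all $q$ of degree at most $t$. The satisfied series form a convex cone containing $1$. Finding a pseudo-expectation that satisfies given polynomials is a semidefinite program with blocks of size $d^{O(t)}$.

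Given a scale $\ell\ge1$, call a quantity *negligible* if it is at most $2^{-t}e^{O(\ell)}$. We write $\gtrapprox$ for an inequality that holds up to a negligible term.

**Claim A.1.** Let $f,g$ have norm $e^{O(\ell)}$, and let $u,v$ have norm $O(\ell)$.

(a) If $\tilde{\mathbb E}$ satisfies $g$, then $\tilde{\mathbb E}[f^2g]\gtrapprox0$. In particular, $\tilde{\mathbb E}[e^ug]\gtrapprox0$.

(b) If $\tilde{\mathbb E}$ satisfies $v-u$, then $\tilde{\mathbb E}e^v\gtrapprox\tilde{\mathbb E}e^u$.

(c) $\tilde{\mathbb E}e^u\gtrapprox e^{\tilde{\mathbb E}u}$.

(d) If $|y|\le r$ and $r>0$, then $\tilde{\mathbb E}$ satisfies $r-\langle y,z\rangle$.

(e) If $[\![\hat g-g^{\le t}]\!]\le2^{-t}$, then $|\tilde{\mathbb E}[f(\hat g-g)]|$ is negligible.

The same statements hold for evaluation at a point $z$ of the unit ball, where "satisfies $g$" means $g(z)\ge0$.

*Proof.* For (a), apply (A.1) to $f^2g-(f^{\le t})^2g^{\le t}$, which has norm at most $2[\![f]\!]^2[\![g]\!]$. Parts (b) and (c) follow from (a) and the identities
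$$e^v-e^u=(v-u)\int_0^1e^{u+\lambda(v-u)}d\lambda,$$
$$e^u-e^m(1+u-m)=(u-m)^2\int_0^1(1-\lambda)e^{m+\lambda(u-m)}d\lambda,\qquad m=\tilde{\mathbb E}u.$$
Part (d) follows from
$$r-\langle y,z\rangle=\tfrac r2\big[(1-|z|^2)+|z-y/r|^2+(1-|y|^2/r^2)\big].$$
For (e), apply (A.1) to $f(g-g^{\le t})$. Point evaluations obey the same norm bounds, and for them (a) is exact. ∎

### A.2 Correcting a guess

Fix $r\ge1$ and $\gamma\in(0,1)$. For a symmetric guess $V$, put
$$\rho=30r/\gamma,\qquad b=3\rho r,\qquad\eta=e^{-6b},\qquad Q(z)=\tfrac{\rho^2}2z^\top(\Sigma-V)z.$$
Note that $\gamma\rho^2/2=5b$. We will choose $\ell$ so that $b+[\![Q]\!]=O(\ell)$. We then take $t$ to be a large constant multiple of $\ell$, so that all negligible terms below are at most $\eta/100$.

A *probe* consists of a cone $K$, given by linear inequalities, and a polynomial $\hat G$ of degree at most $t$ and norm $e^{O(\ell)}$. We require
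$$\tilde{\mathbb E}[e^{-Q}\hat G]\le e^b,\qquad\tilde{\mathbb E}\hat G\ge e^{-b}\,\tilde{\mathbb E}e^Q-\eta\tag{A.2}$$
for every pseudo-expectation that satisfies the inequalities of $K$, and for evaluation at every point of $K$ in the unit ball.

**Lemma A.2.** Let $\mathcal V$ be a closed convex set of symmetric matrices that contains $\Sigma$ and has diameter at most $2$ in operator norm. Suppose that for each $V\in\mathcal V$ we can compute probes whose cones cover $\mathbb R^d$. Then we can find $V$ with $\|V-\Sigma\|\le\gamma$ in $O(d/\gamma^2)$ rounds. Each round uses two semidefinite programs per probe and one projection onto $\mathcal V$.

*Proof.* For each probe, search for a pseudo-expectation that satisfies the inequalities of $K$ together with either $\hat G-e^{3b}$ or $e^{-3b}-\hat G$.

Suppose $\|V-\Sigma\|>\gamma$. Then some unit vector $z$ has $|Q(z)|\ge5b$. For a probe whose cone contains $z$, (A.2) gives $\hat G(z)\ge e^{4b}-\eta$ or $\hat G(z)\le e^{-4b}$, so one of the programs is feasible. If none is feasible, we may therefore return $V$.

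Now suppose we find a solution. If it satisfies $\hat G-e^{3b}$, then Claim A.1(a) and (A.2) give $\tilde{\mathbb E}e^{-Q}\le2e^{-2b}$. If it satisfies $e^{-3b}-\hat G$, then (A.2) gives $\tilde{\mathbb E}e^{Q}\le2e^{-2b}$. By Claim A.1(c), $\tilde{\mathbb E}Q\ge b$ in the first case and $\tilde{\mathbb E}Q\le-b$ in the second.

Let $U=\pm\tilde{\mathbb E}zz^\top$ with the corresponding sign. Then $\|U\|_F\le1$ and $\langle U,\Sigma-V\rangle\ge2b/\rho^2=\gamma/5$. Replace $V$ by the Frobenius projection of $V+\gamma U/5$ onto $\mathcal V$. This decreases $\|V-\Sigma\|_F^2$ by at least $\gamma^2/25$, and that quantity starts at most $4d$. ∎

### A.3 The single-ball estimator

**Proposition A.3.** If $\Sigma\preceq I$ and $|S|\le r$, then we can find $V$ with $\|V-\Sigma\|\le\gamma$ at cost $(dr/\gamma)^{O(r^2/\gamma)}$.

*Proof.* We halve the error repeatedly, starting from the guess $0$. It is enough to treat the case where $\gamma\le1/2$ and we have $V_0$ with $\|V_0-\Sigma\|\le2\gamma$.

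Let $\mathcal V=\{V:\|V-V_0\|\le2\gamma\}$. On this set $[\![Q]\!]\le8\gamma\rho^2=80b$, so we can take $\ell=b=O(r^2/\gamma)$. Use the single cone $\mathbb R^d$ and the series
$$G(z)=e^{-\rho^2z^\top Vz/2}\,\mathbb Ee^{\rho\langle z,X\rangle}=\mathbb E\,e^{Q+\rho\langle z,S\rangle}.$$
Claim A.1(b) and (d) give $e^{\rho r}\gtrapprox\tilde{\mathbb E}[e^{-Q}G]$ and $\tilde{\mathbb E}G\gtrapprox\tilde{\mathbb E}e^{Q-b}$.

Form $\hat G$ from $G^{\le t}$ by substituting empirical moments of $X$. By Chebyshev's inequality, $[\![\hat G-G^{\le t}]\!]\le2^{-t}$ at cost $(d\rho t)^{O(t)}$. Claim A.1(e) then gives (A.2), and Lemma A.2 applies. ∎

## B Missing Proofs for Theorem 3.2

Assumption 3.1 is in force throughout Appendices B and C.

### B.1 Proof overview

The first lemma finds crude centers. It is proved in Section D.1.

**Lemma B.1.** Suppose $\Sigma\preceq I$, and let $r=C_0\sqrt L$ for a large absolute constant $C_0$. At cost $d^{O(L)}$ we can find a set $\mathcal C$ of at most $4e^L$ points such that:

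- every point in the support of $S$ is within $r$ of $\mathcal C$;
- every $c\in\mathcal C$ is within $r$ of some $\mu_i$.

We take $C_0\ge2$, so that $L\le r^2$ and $\log|\mathcal C|\le r^2$. The next two lemmas give the second bound in Theorem 3.2.

**Lemma B.2.** If $\Sigma\preceq I$, we can find $V$ with $\|V-\Sigma\|\le\gamma$ at cost $d^{O(L/\gamma^2)}$.

**Lemma B.3.** For arbitrary $\Sigma$, we can find $M$ with $\Sigma\preceq M\preceq(1+\gamma)\Sigma$ at cost $d^{O(L/\gamma^2)}$.

The last lemma lets us confine Lemma B.2 to a small subspace.

**Lemma B.4.** Suppose $\Sigma\preceq I$, and let $W=\mathrm{span}\,\mathcal C$. At cost $\mathrm{poly}(d)\,e^{\mathrm{poly}(L/\gamma)}$ we can find a subspace $W'\supseteq W$ of dimension $e^{\mathrm{poly}(L/\gamma)}$ such that $|u^\top\Sigma z|\le\gamma$ for all unit vectors $z\in W$ and $u\perp W'$.

Lemmas B.2 and B.4 use the same windows. For distinct centers, let $u_{cc'}=(c'-c)/|c'-c|$. Given $\rho\ge30r$, define
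$$\Omega_c=\{x:\langle x-c,u_{cc'}\rangle\le20\rho\ \text{ for all }c'\ne c\}.$$
We have
$$\Pr(y+N\notin\Omega_c)\le e^{-160\rho^2}\quad\text{if }|y-c|\le2\rho,\tag{B.1}$$
$$\Pr(s+N\in\Omega_c)\le e^{-|s-c|^2/8}\quad\text{if }s\in\mathrm{supp}\,S\text{ and }|s-c|\ge80\rho.\tag{B.2}$$
The first bound is a union bound over $c'$. For the second, choose $c'$ within $r$ of $s$. Then $\langle s-c,u_{cc'}\rangle\ge|s-c|-2r$, so the event forces $\langle N,u_{cc'}\rangle\le-|s-c|/2$.

Combining (B.2) with $\mathbb E|N|^{2j}\le(dj)^j$ gives
$$\mathbb E\big[1_{\Omega_c}(X)\,|X-c|^{2j}\big]\le\big(O(\rho^2+dj)\big)^j.\tag{B.3}$$
If $X-c$ is replaced by its projection onto a nonzero subspace, $d$ may be replaced by the dimension of that subspace.

### B.2 Proof of Lemma B.2

Use the parameters of Section A.2 and $\mathcal V=\{V:0\preceq V\preceq I\}$. Then $[\![Q]\!]\le2\rho^2$, and we take $\ell=\rho^2$. Note that $\eta\ge e^{-\rho^2}$.

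**Claim B.5.** For measurable $\chi:\mathbb R^d\to[0,1]$, let $H_\chi(z)=\mathbb E[\chi(N)e^{\rho\langle z,N\rangle}]$. Then $[\![H_\chi]\!]\le e^{9\rho^2}\sqrt{\mathbb E\chi(N)}$, and every pseudo-expectation satisfies $H_\chi$.

*Proof.* Cauchy–Schwarz holds as a sum-of-squares inequality, so
$$\big(\mathbb E[\chi(N)\langle z,N\rangle^j]\big)^2\preceq\mathbb E\chi(N)\cdot(2j-1)!!\,|z|^{2j}.$$
Use $(2j-1)!!\le2^jj!$ and $\sum_jx^j/\sqrt{j!}\le\sqrt2e^{x^2}$ with $x=2\sqrt2\rho$. This gives the norm bound.

A Taylor polynomial of $e^x$ of even degree is positive on $\mathbb R$, and is therefore a sum of squares. Hence $H_\chi^{\le t}$ is a sum of squares. ∎

For each $c\in\mathcal C$, define
$$K_c=\{z:\langle z,u_{cc'}\rangle\le0\text{ for all }c'\ne c\},\qquad G(z)=e^{-\rho^2z^\top Vz/2}\,\mathbb E\big[1_{\Omega_c}(X)e^{\rho\langle z,X-c\rangle}\big].$$
The cones cover $\mathbb R^d$. Conditioning on $S$ gives $G=\mathbb EG_S$, where
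$$G_s=e^{v_s}H_{\chi_s},\qquad v_s=\rho\langle z,s-c\rangle-\tfrac{\rho^2}2z^\top Vz,\qquad\chi_s(y)=1_{\Omega_c}(s+y).$$
Here $[\![v_s]\!]\le2\rho|s-c|+2\rho^2$. Since $H_1=e^{\rho^2z^\top\Sigma z/2}$, we also have
$$G_s=e^{Q+\rho\langle z,s-c\rangle}-e^{v_s}H_{1-\chi_s}.\tag{B.4}$$
Let $\tilde{\mathbb E}$ be any functional for which (A.2) is required.

**Distant signal.** If $|s-c|\ge80\rho$, then (B.2) and Claim B.5 give
$$[\![G_s]\!]\le\exp\big(2\rho|s-c|+11\rho^2-|s-c|^2/16\big)\le e^{-200\rho^2}.$$
These terms are below $\eta/100$, even after multiplication by $e^{-Q}$. For every other $s$, the series in (B.4) have norm $e^{O(\ell)}$. In particular, $[\![G]\!]\le e^{O(\ell)}$.

**Upper bound.** Let $|s-c|<80\rho$, and choose a center $c'$ within $r$ of $s$. By Claim A.1(d) and the cone inequalities, $\tilde{\mathbb E}$ satisfies
$$r-\langle z,s-c\rangle=(r-\langle z,s-c'\rangle)+\langle z,c-c'\rangle.$$
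Multiply (B.4) by $e^{-Q}$, and apply Claim A.1(b) to the first term and (a) to the second. This gives $e^{\rho r}\gtrapprox\tilde{\mathbb E}[e^{-Q}G_s]$. Hence $\tilde{\mathbb E}[e^{-Q}G]\le e^{\rho r}+1$.

**Lower bound.** Claim A.1(a) gives $\tilde{\mathbb E}G_s\gtrapprox0$ whenever $|s-c|<80\rho$. One piece, of mass at least $e^{-L}$, lies within $2r$ of $c$. On that piece, (B.1) and Claim B.5 bound the norm of the last term of (B.4) by $e^{-60\rho^2}$. Claim A.1(b) and (d) then give
$$\tilde{\mathbb E}G_s\gtrapprox e^{-2\rho r}\tilde{\mathbb E}e^Q-e^{-60\rho^2}.$$
Since $L\le\rho r$ and $\tilde{\mathbb E}e^Q\gtrapprox0$, we obtain $\tilde{\mathbb E}G\ge e^{-b}\tilde{\mathbb E}e^Q-\eta/2$.

**Estimation.** Form $\hat G$ from $G^{\le t}$ using the empirical windowed moments of $n$ samples. By (B.3),
$$\mathbb E[\![\hat G-G^{\le t}]\!]\le\frac{e^{2\rho^2}}{\sqrt n}\sum_{j\le t}\frac{(O(\rho\sqrt{dt}))^j}{j!}\le\frac{d^{O(t)}}{\sqrt n}.$$
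We can therefore make the error at most $2^{-t}$ at cost $d^{O(t)}$. By Claim A.1(e), $(K_c,\hat G)$ is a probe. Lemma A.2 applies with $t=O(L/\gamma^2)$. ∎

### B.3 Proof of Lemma B.3

For $M\succeq\Sigma$, let $\kappa(M)$ be the least $\kappa$ with $M\preceq\kappa\Sigma$. Put $\gamma'=\gamma/9$. We use two operations, each of which preserves $M\succeq\Sigma$.

**Refinement.** Apply Lemma B.2 to $M^{-1/2}X$ with accuracy $\gamma'$, and return $M'=M^{1/2}(V+\gamma'I)M^{1/2}$. Then $\Sigma\preceq M'\preceq\Sigma+2\gamma'M$, so $\kappa(M')\le1+2\gamma'\kappa(M)$.

**Reset.** Draw $n$ independent differences $y=X-X'$. If $i,j$ are the hidden pieces of the two samples, write $y=\mu_i-\mu_j+\xi$. Then
$$\mathbb E\|\xi\|_\Sigma^4=O((d+L)^2),\qquad\mathbb E[1_{i=j}\,yy^\top]\succeq2e^{-L}\Sigma.$$
By Markov's and Chebyshev's inequalities, we can choose $n,\lambda=\mathrm{poly}(d,e^L,1/\beta)$ so that two properties hold with probability $1-\beta$. First, every $\xi$ has $\|\xi\|_\Sigma\le\lambda$. Second, the sum of $yy^\top$ over the pairs with $i=j$ dominates $\Sigma$.

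Return $M^+=\sum_{\|y\|_M\le\lambda}yy^\top$. All pairs with $i=j$ are included, so $M^+\succeq\Sigma$. Summing over all pairs gives an initial $M\succeq\Sigma$.

**Progress.** Let $\delta(M)$ be the largest of the numbers $\|\mu_i-\mu_j\|_\Sigma^2$ that is at most $4\lambda^2\kappa(M)$. An included pair has $\|\mu_i-\mu_j\|_M\le2\lambda$, so $\|\mu_i-\mu_j\|_\Sigma^2\le\delta(M)$. Thus $\kappa(M^+)\le2n(\delta(M)+\lambda^2)$.

A round consists of one reset followed by $\lceil\log_2(8n\lambda^2/\gamma')\rceil$ refinements. Its output $M''$ satisfies
$$\kappa(M'')\le1+4\gamma'+\frac{\gamma'\delta(M)}{4\lambda^2}.$$
If $\delta(M)\le16\lambda^2$, then $\kappa(M'')\le1+\gamma$ and $\delta(M'')\le8\lambda^2$, so this case persists. Otherwise $4\lambda^2\kappa(M'')<\delta(M)$, so $\delta$ strictly decreases.

There are at most $k^2\le e^{2L}$ possible values of $\delta$. Hence $\lceil e^{2L}\rceil+1$ rounds suffice, and a union bound over the calls finishes the proof. ∎

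### B.4 Proof of Lemma B.4

Use windows with $\rho=36r/\gamma^2$, and let $t$ be a large constant multiple of $\rho^2$. Let $P$ be the projection onto $W$. For $c\in\mathcal C$ and $0\le j\le t$, view
$$T_{c,j}=\mathbb E\big[1_{\Omega_c}(X)\,(X-c)\otimes(P(X-c))^{\otimes j}\big]$$
as a matrix with $d$ rows and $(\dim W)^j$ columns.

Estimate each matrix to Frobenius error $e^{-2\rho^2}$. By (B.3) and Cauchy–Schwarz, this has the stated cost. Let $W'$ be spanned by $W$ and all columns of the estimates. Its dimension is $e^{O(Lt)}$.

Fix unit vectors $z\in W$ and $u\perp W'$. Let $c$ maximize $\langle z,c\rangle$ over $\mathcal C$, and let $\Pr_z$ be the law of $(S,N)$ reweighted by $e^{\rho\langle z,X\rangle}$. Under $\Pr_z$, the noise is independent of $S$ and has law $\mathcal N(\rho\Sigma z,\Sigma)$.

We always have $\langle z,S-c\rangle\le r$, and one piece lies within $2r$ of $c$. That piece has reweighted mass at least $e^{-L-3\rho r}$. By (B.1), $\Pr_z(X\in\Omega_c)\ge e^{-5\rho r}$.

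Conditioning on an event of probability $\alpha$ moves the mean of a Gaussian of variance at most $1$ by at most $\sqrt{2\log(1/\alpha)}$. Also $|\langle u,S\rangle|\le r$, because $u\perp W$. Therefore
$$\rho|u^\top\Sigma z|\le\big|\mathbb E_z[\langle u,X\rangle\mid X\in\Omega_c]\big|+5\sqrt{\rho r}.\tag{B.5}$$
The conditional expectation equals
$$\frac{\mathbb E[1_{\Omega_c}(X)\langle u,X-c\rangle e^{\rho\langle z,X-c\rangle}]}{\mathbb E[1_{\Omega_c}(X)e^{\rho\langle z,X-c\rangle}]}.$$
The denominator is at least $e^{-5\rho r}e^{-L-2\rho r}\ge e^{-\rho^2}$.

Expand the exponential in the numerator. Since $u$ is orthogonal to the estimated columns, the terms of degree at most $t$ contribute at most $e^{\rho-2\rho^2}$. The remaining terms contribute at most
$$2^{-t}\,\mathbb E\big[1_{\Omega_c}(X)|\langle u,X\rangle|e^{2\rho|\langle z,X-c\rangle|}\big]\le2^{-t}e^{O(\rho^2)},$$
by Cauchy–Schwarz conditionally on $S$ and (B.2). The ratio is thus at most $1$ in absolute value, and (B.5) gives $|u^\top\Sigma z|\le6\sqrt{r/\rho}=\gamma$. ∎

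### B.5 Proof of Theorem 3.2

Lemma B.3 gives the second bound. For the first, apply that lemma with constant accuracy and change coordinates so that $I/2\preceq\Sigma\preceq I$. Compute $\mathcal C$, $W$ and $W'$. Let $P$ and $P'$ be the projections onto $W$ and $W'$, and put $R=P'-P$.

Lemma B.2, applied inside $W'$, gives $V_1$ within $\gamma$ of $P'\Sigma P'$ at cost $\mathrm{poly}(d)\,e^{\mathrm{poly}(L/\gamma)}$. Since $|(I-P)S|\le r$, Proposition A.3 gives $V_2$ within $\gamma$ of $(I-P)\Sigma(I-P)$ at cost $(dL/\gamma)^{O(L/\gamma)}$. Now
$$\Sigma=P'\Sigma P'+(I-P)\Sigma(I-P)-R\Sigma R+(I-P')\Sigma P+P\Sigma(I-P').$$
By Lemma B.4, each of the last two terms has norm at most $\gamma$. Hence $V=V_1+V_2-RV_1R$ is within $5\gamma$ of $\Sigma$, and $M=V+5\gamma I$ satisfies $\Sigma\preceq M\preceq(1+20\gamma)\Sigma$. Rescaling $\gamma$ completes the proof. ∎

## C Proofs for Denoising (Theorems 3.1 and 3.4)

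Given centers from Lemma B.1, let $c(x)$ be the center nearest to $x$. Define
$$Z=\max_{c\ne c(S)}\langle N,u_{c(S)c}\rangle_+,$$
with an empty maximum equal to $0$. Given $S$, this is a maximum of at most $4e^L$ Gaussians of bounded variance, so $\mathbb EZ^4=O(L^2)$.

### C.1 From spectral to Frobenius error

**Lemma C.1.** Suppose $(1-\gamma)I\preceq\Sigma\preceq I$. At cost $d^{O(L)}\mathrm{poly}(1/\gamma)$ we can find $V$ with $(1-\gamma)I\preceq V\preceq I$ and $\|V-\Sigma\|_F^2=O(\gamma L)$.

*Proof.* Let $\xi=S-c(X)$ and $\xi_0=S-c(S)$. We use a standard Voronoi estimate, as in [20]. Expanding $|X-c(X)|^2\le|X-c(S)|^2$ gives
$$|\xi|^2-|\xi_0|^2\le2\langle N,c(X)-c(S)\rangle\le2Z(|\xi|+|\xi_0|).$$
Thus $|\xi|\le r+2Z$.

Let $\Gamma=\mathbb E(X-c(X))(X-c(X))^\top$. For symmetric $A$ with $\|A\|\le1$,
$$\langle A,\Gamma-\Sigma\rangle=\mathbb E[\xi^\top A\xi+2N^\top A\xi]\le\mathbb E|\xi|^2+2\,\mathbb E\Big[|\xi|\max_{c\in\mathcal C}\frac{|N^\top A(S-c)|}{|S-c|}\Big]=O(L).$$
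Here $0/0=0$, and the last step uses Cauchy–Schwarz and the Gaussian maximal inequality.

Estimate $\Gamma$ by $\hat\Gamma$ to Frobenius error $\sqrt\gamma$. Let $V$ be the Frobenius projection of $\hat\Gamma$ onto $\{V:(1-\gamma)I\preceq V\preceq I\}$. This set contains $\Sigma$, so $A=V-\Sigma$ satisfies $\|A\|\le\gamma$ and
$$\|A\|_F^2\le\langle A,\hat\Gamma-\Sigma\rangle\le\sqrt\gamma\|A\|_F+O(\gamma L).$$
The bound follows. ∎

### C.2 Learning the score

**Lemma C.2.** Suppose $\Sigma=I+A$, where $\|A\|\le1/32$ and $\|A\|_F^2=O(L)$. At cost $d^{O(L+\log(1/\varepsilon))}$ we can find $\hat s$ with $\mathbb E|\hat s(X)-\nabla\log p(X)|^2\le\varepsilon$. It can be evaluated in time $d^{O(L+\log(1/\varepsilon))}$.

*Proof.* Obtain centers by applying Lemma B.1 to $X/2$ and scaling back. The radius is still $r=O(\sqrt L)$. Let $\varphi_c$ be the density of $\mathcal N(c,I)$, and put
$$g=\sum_c\varphi_c,\qquad\pi_c=\varphi_c/g,\qquad m=\sum_c\pi_c\,c,\qquad f=p/g.$$
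Then $\nabla\log g=m-x$ and $\nabla\pi_c=\pi_c(c-m)$. We will learn $f$ in the norm $\|h\|_g^2=\int(h^2+|\nabla h|^2)g$.

**Step 1: Bounding the reference denoiser.** Let
$$\Lambda_c=\sum_{c'}\pi_{c'}|c'-c|^2,\qquad Z_c(x)=\max_{c'\ne c}\langle x-c,u_{cc'}\rangle_+.$$
If $|c'-c|\ge4Z_c$, then $\pi_{c'}\le\varphi_{c'}/\varphi_c\le e^{-|c'-c|^2/4}$. Hence
$$\Lambda_c\le16Z_c^2+2|\mathcal C|.\tag{C.1}$$
Every fixed moment of $\Lambda_c$ under $\varphi_c$ is therefore $e^{O(L)}$. We also have $|c-m|^2\le\Lambda_c$ and $0\le\operatorname{div}m\le\Lambda_c$, since $\nabla m$ is the covariance of the centers under the weights $\pi$.

**Step 2: Approximation.** Consider the density ratio of $\mathcal N(y,I+A)$ to $\mathcal N(0,I)$. Its Hermite generating function is $e^{\langle y,z\rangle+z^\top Az/2}$, and its squared $L^2$ norm is
$$\det(I-A^2)^{-1/2}\exp\big(y^\top(I-A)^{-1}y\big).$$
Replacing $(y,A)$ by $(4y,16A)$ multiplies its degree-$j$ Hermite component by $4^j$. For $|y|\le r$, the new squared norm is still $e^{O(L)}$.

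Group the signal by $c(S)$ and average. We obtain $p=\sum_c\varphi_cf_c$, where the Hermite components of $f_c$ satisfy
$$\sum_j16^j\|f_{c,j}\|_{L^2(\varphi_c)}^2\le e^{O(L)}.$$
For a Hermite component $h$ of degree $j$, Gaussian hypercontractivity gives $\|h\|_4\le3^{j/2}\|h\|_2$. With norms on the right taken under $\varphi_c$,
$$\|\pi_ch\|_g\le\|h\|_2+\|\nabla h\|_2+\|\Lambda_c^{1/2}\|_4\|h\|_4\le e^{O(L)}2^j\|h\|_2.$$
Let $\psi$ be the vector of all features $\pi_c(x)h_\alpha(x-c)$, where $h_\alpha$ is an orthonormal Hermite polynomial of degree at most $t$. Since $f=\sum_c\pi_cf_c$, there are a vector $\theta^\star$ and a known $B=e^{O(L)}$ with
$$\|f\|_g\le B,\qquad|\theta^\star|\le B,\qquad\|f-\theta^\star\cdot\psi\|_g\le B2^{-t}.$$

**Step 3: Estimation.** Take $t\ge L$, so there are $d^{O(t)}$ features. For a feature $\psi_a=\pi_ch$, put $v_a=(c-m)h+\nabla h$. Then $\nabla\psi_a=\pi_cv_a$, and integration by parts gives
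$$\langle f,\psi_a\rangle_g=\mathbb E\,\omega_a(X),\qquad\omega_a=\psi_a-\pi_c\big(\operatorname{div}v_a-\langle x-c,v_a\rangle\big).$$
Step 1, Hölder's inequality and hypercontractivity give $\int(\psi_a^4+|\nabla\psi_a|^4+\omega_a^4)g\le d^{O(t)}$. Since $p=fg$, Cauchy–Schwarz also gives $\mathbb E\omega_a(X)^2\le d^{O(t)}$.

We estimate $\langle f,\psi_a\rangle_g$ from the data, and the Gram matrix of the features by sampling from $g/|\mathcal C|$. At cost $d^{O(t)}$, this approximates the quadratic $\|\theta\cdot\psi\|_g^2-2\langle f,\theta\cdot\psi\rangle_g$ within $4^{-t}$, uniformly over $|\theta|\le B$.

The estimated quadratic is convex. Minimizing it over this ball yields $\hat f$ with $\|\hat f-f\|_g\le\zeta$, provided that $t$ is a large multiple of $L+\log(1/\zeta)$.

**Step 4: Taking the ratio.** Let $v=\nabla f/f=\nabla\log p-\nabla\log g$. Since $\nabla\log p(X)=-\Sigma^{-1}\mathbb E[N\mid X]$,
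$$v(X)=\mathbb E\big[(I-\Sigma^{-1})N+S-m(X)\mid X\big].$$
By (C.1) and $Z_{c(S)}(X)\le r+Z$, we get $\mathbb E|v(X)|^4\le e^{O(L)}$.

For $T\ge1$, let $\hat v(x)$ be the least-norm minimizer of $|\hat f(x)y-\nabla\hat f(x)|$ over $|y|\le T$. Wherever $|v|\le T$, comparison with $y=v$ gives
$$f|\hat v-v|\le2\big(T|f-\hat f|+|\nabla f-\nabla\hat f|\big).$$
Elsewhere, $|\hat v-v|^2\le4|v|^4/T^2$. Therefore
$$\mathbb E|\hat v(X)-v(X)|^2\le8T^2\sqrt{|\mathcal C|}\,\zeta+e^{O(L)}/T^2.$$
Choose $T^2=e^{O(L)}/\varepsilon$ and $\zeta=\varepsilon^2e^{-O(L)}$, and return $\hat s=\hat v+m-x$. ∎

### C.3 Completing the proofs

Fix $\gamma\le1/40$. Whiten by the matrix $M$ of Theorem 3.2, and then by the matrix $V$ of Lemma C.1. In the new coordinates, $\Sigma=I+A$ with $\|A\|\le1/32$ and $\|A\|_F^2=O(\gamma L)$.

*Proof of Theorem 3.4.* Take $\gamma=1/40$, which costs $d^{O(L)}$, and apply Lemma C.2 with accuracy $\varepsilon/2$. The error in the theorem is invariant under linear changes of coordinates. ∎

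*Proof of Theorem 3.1.* Take $\gamma$ to be a small constant multiple of $\varepsilon/L$, so that $\|A\|_F^2\le\varepsilon/10$. Apply Lemma C.2 with accuracy $\varepsilon/10$, and set $D(x)=x+\hat s(x)$. Then
$$D-D^\star=(\hat s-\nabla\log p)-A\nabla\log p.$$
By Jensen's inequality,
$$\mathbb E|A\nabla\log p(X)|^2\le\mathbb E|A\Sigma^{-1}N|^2\le\tfrac{32}{31}\|A\|_F^2.$$
Since $\Sigma^{-1}\preceq\frac{32}{31}I$, the regret is at most $\varepsilon$. Transforming back preserves it. The cost is dominated by that of Theorem 3.2. ∎

## D Additional Missing Proofs

### D.1 Finding crude centers (Lemma B.1)

We build a graph on the samples whose edge differences have bounded moments, an idea from [6]. We also use the following standard result.

**Robust mean estimation [18].** Suppose that a subset $G$ containing at least $90\%$ of a finite point set satisfies $\frac1{|G|}\sum_{x\in G}(x-\mu)(x-\mu)^\top\preceq\sigma^2I$. Given the points and $\sigma$, a polynomial-time algorithm finds a point within $O(\sigma)$ of $\mu$.

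*Proof of Lemma B.1.* Put $w=e^{-L}$ and draw samples $x_1,\dots,x_n$. Let $I_i$ index the samples from piece $i$, and put $\xi_a=x_a-\mu_i$ for $a\in I_i$.

Nonnegative binary forms are sums of squares, so $(x+y)^{2L}\preceq2^{2L-1}(x^{2L}+y^{2L})$. It follows that $\mathbb E\langle z,\xi\rangle^{2L}\preceq(4L)^L|z|^{2L}$. Similarly, $\mathbb E|\xi|^{4L}\le(8Ld)^{2L}$. By Chebyshev's inequality for the counts and the moment tensor, at cost $d^{O(L)}$ we have
$$|I_i|\ge wn/2\ \text{ for all }i,\qquad\frac1n\sum_a\langle z,\xi_a\rangle^{2L}\preceq2(4L)^L|z|^{2L}.$$

**The graph.** For $E\in[0,1]^{n\times n}$, let
$$\Phi_E(z)=n^{-2}\sum_{a,a'}E_{aa'}\langle z,x_a-x_{a'}\rangle^{2L}.$$
Let $E^\star$ indicate the pairs from the same piece. Then $\Phi_{E^\star}\preceq B|z|^{2L}$ for $B=2(16L)^L$.

Put $\theta=w^3/2000$. Maximize $\sum E_{aa'}$, up to error $\theta n^2$, subject to $\Phi_E\preceq(B/\theta)|z|^{2L}$. To keep the coefficients bounded, set $E_{aa'}=0$ when $|x_a-x_{a'}|^{2L}>n^2B$. No pair from the same piece is that far apart.

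The entrywise maximum of $(1-\theta)E$ and $E^\star$ is feasible. Comparing objective values gives $\sum E^\star_{aa'}(1-E_{aa'})\le2\theta n^2$. The neighborhoods $\Gamma_a=\{a':E_{aa'}\ge1/2\}$ therefore miss at most $4\theta n^2$ same-piece pairs.

**Typical neighborhoods.** Let $T_i$ consist of the indices that belong to $\Gamma_a$ for at least $\theta n$ values of $a\in I_i$. For every unit vector $z$,
$$\theta n\sum_{a'\in T_i}\langle z,x_{a'}-\mu_i\rangle^{2L}\le\sum_{a\in I_i}\sum_{a'\in\Gamma_a}\langle z,x_{a'}-x_a+\xi_a\rangle^{2L}\le2\cdot4^Ln^2B/\theta.\tag{D.1}$$
Also, $\sum_i\sum_{a\in I_i}|\Gamma_a\setminus T_i|\le\theta n^2/w$.

Call $a\in I_i$ *typical* if $|I_i\setminus\Gamma_a|+|\Gamma_a\setminus T_i|\le wn/40$. These counts sum to at most $5\theta n^2/w$, so at most $wn/10$ indices are atypical.

For typical $a$, the set $G=\Gamma_a\cap T_i$ has at least $0.9|\Gamma_a|$ elements, and at least $wn/4$. By (D.1) and Hölder's inequality, its second moment about $\mu_i$ in every direction is at most
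$$\big(8\cdot4^LB/(\theta^2w)\big)^{1/L}=O(L).$$
Run robust mean estimation, with a time cutoff, on every neighborhood. For typical $a\in I_i$, the output $m_a$ is within $r_0=O(\sqrt L)$ of $\mu_i$.

**Pruning.** Keep $m_a$ if at least $wn/4$ outputs lie within $2r_0$ of it. Every typical output is kept. Every kept output is within $2r_0$ of a typical one, and hence within $3r_0$ of some $\mu_i$.

Let $\mathcal C$ be a maximal set of kept outputs with pairwise distances greater than $4r_0$. Then $|\mathcal C|\le4/w$, and every $\mu_i$ is within $5r_0$ of $\mathcal C$. Any $r\ge5r_0+\sqrt L$ works. ∎

### D.2 Lower bounds (Theorem 3.3)

Fix $\delta\le1/40$ and let $n=\lfloor L/(20\delta)\rfloor$, so that $n\ge\max\{2,L/(40\delta)\}$. In this section, constants may depend on $L$ and $\delta$.

**The instances.** Let $T$ follow the $n$-point Gauss quadrature rule for $\chi^2_n$. It matches the first $2n-1$ moments. Its nodes are twice the zeros of the Laguerre polynomial of degree $n$ and parameter $\alpha=n/2-1$.

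The corresponding Jacobi matrix has diagonal entries $2j+\alpha+1$ and off-diagonal entries $\sqrt{j(j+\alpha)}$, with $j<n$. Gershgorin's theorem gives $T\le10n$.

Let $Y$ be $\sqrt T$ times an independent uniform unit vector in $\mathbb R^n$. Then $Y$ matches all moments of $\mathcal N(0,I_n)$ of degree below $4n$. For a uniformly random $d\times n$ matrix $U$ with orthonormal columns, set
$$S=\sqrt\delta\,UY,\qquad\Sigma=I-\delta UU^\top.$$
Since $\|S\|_\Sigma^2\le10n\delta/(1-\delta)\le L$, Assumption 3.1 holds with one piece. It also holds for the null instance $S=0$, $\Sigma=I$.

**Indistinguishability.** The density of $X$ relative to $\mathcal N(0,I)$ is $1+h_U$, where $h_U(x)=h(U^\top x)$. The function $h$ is bounded and does not depend on $d$. By moment matching, its Hermite expansion starts at degree at least $4n$.

Comparing Hermite tensors degree by degree gives $|\langle h_U,h_{U'}\rangle|\le\|U^\top U'\|^{4n}\|h\|^2$, with inner products taken under the standard Gaussian. For independent $U,U'$ we have $\mathbb E\|U^\top U'\|^{8n}=O(d^{-4n})$. Bounding the operator norm of $\mathbb E_U[h_U\otimes h_U]$ by its Hilbert–Schmidt norm, we find that every query $\phi$ satisfies
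$$\mathbb E_U\langle h_U,\phi\rangle^2\le\big(\mathbb E_{U,U'}\langle h_U,h_{U'}\rangle^2\big)^{1/2}=O(d^{-2n}).$$
Run the algorithm with exact answers from the null instance. Its queries and output are then independent of $U$. Suppose $q/\tau^2$ is at most a sufficiently small constant times $d^{2n}$. By Markov's inequality and a union bound, with probability at least $0.9$ every answer is also valid for the instance $U$.

We derive a contradiction for each task. Since $2n\ge L/(20\delta)$, this proves the theorem.

**Covariance.** Take $\delta=\gamma$. On the null instance, the output satisfies $M\succeq I$ with probability at least $2/3$. Such an output is wrong for every $U$, because $(1+\gamma)(1-\gamma)<1$. The algorithm therefore fails on a random $U$ with probability at least $2/3-0.1>1/3$.

**Denoising.** Take $\delta=160\varepsilon/L$. On the instance $U$, Cauchy–Schwarz gives
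$$\mathbb E|U^\top D^\star(X)|^2\ge\frac{(\mathbb E\langle U^\top S,U^\top X\rangle)^2}{\mathbb E|U^\top X|^2}=\delta^2n\ge4\varepsilon.$$
Let $D$ be the output of the null run, and let $\bar D$ be its projection onto the Euclidean ball of radius $\sqrt L$. That ball contains the range of $D^\star$, and $\Sigma\preceq I$. Hence
$$\mathrm{Reg}(D)\ge\mathbb E|U^\top(\bar D(X)-D^\star(X))|^2.$$
Since $\bar D$ is bounded and independent of $U$, Cauchy–Schwarz gives
$$\mathbb E_U\mathbb E|U^\top\bar D(X)|^2\le\|1+h\|\,\big(\mathbb E_U\mathbb E_{x\sim\mathcal N(0,I)}|U^\top\bar D(x)|^4\big)^{1/2}=O(1/d).$$
For large $d$, the regret therefore exceeds $\varepsilon$ with probability at least $0.9$ over $U$. The algorithm fails with probability at least $0.8$, a contradiction. ∎
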